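\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{Exact Zeros of the Overlapping Group Lasso via Interface Pinning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the overlapping Group Lasso returns coefficients that are exactly zero. The data are an image in white Gaussian noise of level $\sigma$, and the groups are all the $k\times k$ patches. For large $k$, the noise is suppressed once the regularization parameter passes $\sigma/k$. We prove that zeros appear much later, at a sharp threshold $\kappa\sigma/\sqrt{k}$, where $1<\kappa\le 2$ is an absolute constant. Between the two values, almost every background coefficient of a large image is non-zero and smaller than $\sigma\exp(-e^{ck^2})$. The threshold for zeros, including its constant, is the same as for one-dimensional windows of length $k$. For the $l_1/l_\infty$ penalty, the two thresholds coincide. The proofs treat the boundary of the zero set as an interface in a random medium and locate the point at which it becomes pinned.
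\end{abstract}

\section{Introduction}
Sparsity-inducing penalties are valued because their estimates contain exact zeros. When the features are pixels, a common choice is to sum a norm over all square patches of a given size \cite{mairal,chen}. Qin and Goldfarb \cite{qin} developed augmented Lagrangian algorithms for such penalties and applied them to background subtraction. Their computed foregrounds had minute non-zero entries where zeros were expected. They ascribed these entries to the way the splitting constraint was enforced, and removed them by truncation. We ask whether an exact solver would have made truncation unnecessary.

We study the denoising problem, that is, the proximal operator of the penalty:
\begin{equation}\label{eq:model}
x=\arg\min_{x'\in\R^V}\ \frac12\|x'-b\|^2+\lambda\sum_{s\in\mathcal S}\|x'_s\|,
\qquad b=\beta+\sigma\xi .
\end{equation}
Here $V=\{1,\dots,n\}^2$ with $n\ge k\ge2$, and $\mathcal S$ consists of all $k\times k$ patches in $V$, as in \cite{qin}. The foreground $\beta$ is deterministic, and $\xi$ has independent standard Gaussian entries. The norm $\|\cdot\|$ is Euclidean, and $x_s$ denotes $x$ with the entries outside $s$ set to zero. Replacing $\|x'_s\|$ by $\|x'_s\|_\infty$ turns this $l_1/l_2$ model into the $l_1/l_\infty$ model. The answer to our question is different for the two.

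\subsection{Related Work}
The closest work is that of Chen and Selesnick \cite{chen}, who study the effect of the $l_1/l_2$ patch penalty on white noise in order to choose $\lambda$. They describe this calibration as analytically intractable and tabulate it by simulation. They also observe numerically that no zeros are produced unless $\lambda$ is large enough. We know of no earlier result that locates the onset of zeros or separates it from the onset of noise suppression.

Jenatton et al.\ \cite{jenatton} show that the zero set is a union of groups. They, and later Qi and Li \cite{qi}, give conditions of irrepresentable type for consistent support recovery. Liu and Ye \cite{liu} certify zero groups one at a time, and Bai et al.\ \cite{bai} use dual certificates for dimension reduction. Our Lemma \ref{lem:zero} is an elementary certificate of the same kind. The difficulty lies in deciding whether some region of a noisy image has such a certificate. The $l_1/l_\infty$ penalty is the convex relaxation of the number of active groups \cite{bach}, and Obozinski and Bach \cite{obozinski} point out that the analogous statement fails for $l_1/l_2$ when groups overlap.

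Our tools come from statistical physics. We use the contour method of Peierls \cite{peierls} and the Lipschitz percolation of Dirr et al.\ \cite{lipschitz}, which was applied to interface pinning in \cite{pinning}. The competition between sites that trigger growth and sites that block it resembles polluted bootstrap percolation \cite{gravner}. Growth from rare large seeds is familiar from \cite{aizenman}.

\subsection{Our Contributions}
\begin{itemize}
\item We prove that the density of zeros in \eqref{eq:model} passes from $e^{-ck}$ to $1-e^{-ck}$ at $\lambda\sim\kappa\sigma/\sqrt k$ (Theorem \ref{thm:main}). The absence of zeros below this value holds for every image size and every foreground. The threshold is unchanged under periodic boundary conditions.
\item We characterize $\kappa$ by a balance between two one-dimensional rare events, and we show that windows of length $k$ on a line have the same threshold. The second dimension of a patch thus lowers the value of $\lambda$ needed to suppress noise, but not the value needed to produce zeros.
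\item We deduce that on large images no choice of $\lambda$ both zeroes the background and retains a foreground of amplitude below $\sigma\sqrt k/2$ (Corollary \ref{cor:weak}). For the $l_1/l_\infty$ penalty, zeros appear as soon as the noise is suppressed (Theorem \ref{thm:inf}).
\end{itemize}

\section{A Dual Framework for Exact Zeros}
By scaling, we take $\sigma=1$ from now on. Distances between pixels are in the maximum norm. A \emph{run} is a set of consecutive pixels in a row or column, and a \emph{window} is an interval of $k$ integers. This section applies both to patches in the plane and to windows on a line.

The optimality conditions for \eqref{eq:model} are
\begin{equation}\label{eq:kkt}
b-x=\sum_s u^s,\qquad \operatorname{supp}u^s\subseteq s,\qquad \|u^s\|\le\lambda,\qquad
u^s=\lambda\frac{x_s}{\|x_s\|}\ \text{ if }x_s\ne0 .
\end{equation}
We say that a family $\mathcal F$ of groups \emph{absorbs} a finitely supported vector $y$ \emph{at level} $\lambda$ if $y=\sum_{s\in\mathcal F}u^s$ with $\operatorname{supp}u^s\subseteq s$ and $\|u^s\|\le\lambda$. By duality, this is equivalent to
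\begin{equation}\label{eq:dual}
\sum_z|y_zf_z|\le\lambda\sum_{s\in\mathcal F}\|f_s\|\qquad\text{for all finitely supported }f .
\end{equation}
Absorption is therefore preserved when any $|y_z|$ is decreased. A sum of vectors is absorbed at the sum of their levels.

\begin{lem}\label{lem:zero}
Let $Z=\{z\in V:x_z=0\}$.
\begin{enumerate}
\item[(i)] The groups contained in $Z$ absorb $b_Z$ at level $\lambda$. If no entry of $b$ is zero, their union is $Z$.
\item[(ii)] If the groups contained in a set $W\subseteq V$ absorb $b_W$ at level $\lambda$, then $W\subseteq Z$.
\end{enumerate}
In particular, $Z$ grows with $\lambda$.
\end{lem}
\begin{proof}
If $x_s\neq0$, then $u^s$ vanishes on $Z$. Restricting \eqref{eq:kkt} to $Z$ gives (i). Next, $(u^s)^Tx_W$ is non-negative, and it equals $\lambda\|x_s\|$ when $s\subseteq W$. Hence, for every $W$,
\begin{equation}\label{eq:energy}
\|x_W\|^2+\lambda\sum_{s\subseteq W}\|x_s\|\le b^Tx_W .
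\end{equation}
Together with \eqref{eq:dual} for $f=x_W$, this gives (ii).
\end{proof}

\begin{lem}\label{lem:local}
Suppose that $\mathcal F$ absorbs $y_Q$ at level $\lambda$ for every box $Q$ of side $h$ (every interval of length $h$, on a line). Then $\mathcal F$ absorbs $y$ at level $(1+k/h)^2\lambda$.
\end{lem}
\begin{proof}
Apply \eqref{eq:dual} to $y_Q$ and $f_Q$, and sum over $Q$. Each pixel lies in $h^2$ boxes, and each patch meets at most $(h+k)^2$ boxes. On a line these counts are $h$ and $h+k$.
\end{proof}

\section{Two Thresholds for the $l_1/l_2$ Penalty}
Call a pixel \emph{interior} if the box of radius $e^{k^3}$ about it fits in the image. Call it a \emph{background pixel} if, in addition, $\beta$ vanishes on that box. For fixed $k$ and a foreground of bounded size, the fraction of background pixels tends to one as $n\to\infty$.

In all the theorems, $\epsilon\in(0,1)$ is fixed, $k\ge k_0(\epsilon)$, and $c>0$ depends only on $\epsilon$.

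\subsection{Noise suppression}
The first threshold is elementary. It comes from dividing each entry of $b$ equally among the $k^2$ patches that contain it.

\begin{lem}\label{lem:decay}
Let $B_j$ be the box of radius $jk$ about the pixel $i$. If $B_J\subseteq V$ and $\|b_s\|\le k^2\lambda_0$ for all patches $s\subseteq B_J$, then
$|x_i|\le 9J^2k^4\lambda_0(\lambda_0/\lambda)^{J-1}$.
\end{lem}
\begin{proof}
Let $e_j=\sum_{s\subseteq B_j}\|x_s\|$. For $j<J$, inequality \eqref{eq:energy} gives
\[
\lambda e_j\le\sum_{z\in B_j}|b_zx_z|\le k^{-2}\sum_{s\subseteq B_{j+1}}\|b_s\|\,\|x_s\|\le\lambda_0e_{j+1}.
\]
It also gives $|x_z|\le|b_z|$, so $e_J\le(3Jk)^2k^2\lambda_0$. Finally, $|x_i|\le e_1$.
\end{proof}

\begin{thm}\label{thm:small}
Let $i$ be an interior pixel, and suppose that $|\beta_z|\le a\le k$ on its box. If $\lambda\ge(1+\epsilon)(1+a)/k$, then $|x_i|\le\exp(-e^{ck^2})$ with probability at least $1-e^{-ck^2}$.
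\end{thm}
\begin{proof}
Gaussian concentration gives
\begin{equation}\label{eq:conc}
\Pb(\|\xi_s\|\ge k+t)\le e^{-t^2/2}.
\end{equation}
Apply Lemma \ref{lem:decay} with $\lambda_0=(1+\epsilon/2)(1+a)/k$ and $J=\lceil e^{\epsilon^2k^2/32}\rceil$. Its hypothesis fails with probability at most $(3Jk)^2e^{-\epsilon^2k^2/8}$.
\end{proof}

For pure noise, the value $1/k$ is sharp. Indeed, \eqref{eq:kkt} and the Cauchy--Schwarz inequality give $\|b-x\|\le\lambda kn$, while $\|b\|/n\to1$ in probability. If $\lambda\le(1-\epsilon)/k$, then $\|x\|\ge(\epsilon-o(1))\|b\|$ as $n\to\infty$.

\subsection{Defects and anchors}
By Lemma \ref{lem:zero}, the noise at a zero pixel must be absorbed by zero patches. At most $k$ of them are available on a straight boundary of $Z$, and fewer still near a convex corner. This leads to the following one-dimensional notions.

At a given level, a vector $(y_1,\dots,y_\ell)$ is
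\begin{itemize}
\item \emph{$0$-stable} if it is absorbed by the windows in $\Z$;
\item \emph{$1$-stable} if it is absorbed by the windows in $[1,\infty)$;
\item \emph{$2$-stable} if it is absorbed by the windows in $[1,\ell]$.
\end{itemize}
Put $m=2\lceil k^{5/4}\rceil$. A run of $m$ entries is a \emph{defect} if it is not $0$-stable. It is an \emph{anchor based at} one of its ends if it is $1$-stable when read from that end. Define
\[
p(\lambda)=\Pb\big((\xi_1,\dots,\xi_m)\text{ is not $0$-stable}\big),\qquad
q(\lambda)=\Pb\big((\xi_1,\dots,\xi_m)\text{ is $1$-stable}\big),
\]
both at level $\lambda$. The least level of $0$- or $1$-stability is a norm on $\R^m$. Hence $p$ falls from $1$ to $0$ and $q$ rises from $0$ to $1$, continuously and strictly. Let $\lambda_k$ be the unique solution of
\begin{equation}\label{eq:balance}
p(\lambda_k)=q(\lambda_k),
\end{equation}
and let $p_k$ be the common value.

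\begin{lem}\label{lem:balance}
For all large $k$, we have $1.01\le k\lambda_k^2\le4$. Moreover, for $0<\epsilon<1$,
\[
q((1-\epsilon)\lambda_k)\le e^{-\epsilon k/2000}p_k,\qquad
q((1+\epsilon)\lambda_k)\ge e^{\epsilon k/2000}p_k .
\]
\end{lem}
\begin{proof} See Appendix \ref{app:balance}. \end{proof}

\begin{lem}\label{lem:limit}
The limit $\kappa=\lim_{k\to\infty}\sqrt k\,\lambda_k$ exists, and $1<\kappa\le2$.
\end{lem}
\begin{proof} See Appendix \ref{app:limit}. \end{proof}

\subsection{The threshold for exact zeros}
We can now state the main result.

\begin{thm}\label{thm:main}
Let $x$ solve \eqref{eq:model}.
\begin{enumerate}
\item[(a)] If $\lambda\le(1-\epsilon)\kappa/\sqrt k$, then $\Pb(x_i=0)\le e^{-ck}$ for every $n$, every $\beta$, and every pixel $i$.
\item[(b)] If $\lambda\ge(1+\epsilon)\kappa/\sqrt k$, then $\Pb(x_i=0)\ge1-e^{-ck}$ for every background pixel $i$.
\item[(c)] If $\beta=0$ and the patches wrap around the image periodically, both bounds hold for every pixel once $n\ge n_0(k,\epsilon)$.
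\item[(d)] Statements (a) and (b) also hold, with the same $\kappa$, when $V=\{1,\dots,n\}$ and the groups are the windows in $V$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:below} for $\lambda$ below the threshold and Appendix \ref{app:above} for $\lambda$ above it.
\end{proof}

The idea is as follows. A straight side of $Z$ cannot pass along a defect, and a long side can end in a convex corner only at an anchor. When anchors are rarer than defects, no closed boundary is likely to exist. When anchors are more common, a nearly straight boundary can steer around the defects by one-pixel steps, each held by an anchor. A full right-angle corner requires more than an anchor. However, only four such corners are needed, and the sides can be made long enough to reach them.

By Theorems \ref{thm:small} and \ref{thm:main}, a background pixel satisfies
\[
0<|x_i|\le\exp(-e^{ck^2})\qquad\text{whenever}\qquad
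\frac{1+\epsilon}{k}\le\lambda\le\frac{(1-\epsilon)\kappa}{\sqrt k},
\]
with probability at least $1-e^{-ck}$. Raising $\lambda$ past this range erases any foreground that is not very bright.

\begin{cor}\label{cor:weak}
Suppose that $\|\beta\|_\infty\le\sqrt k/2$ and that $k$ is large. If $\lambda\le1/\sqrt k$, each coefficient is non-zero with probability at least $1-e^{-ck}$. If $\lambda>1/\sqrt k$, each interior coefficient is at most $\exp(-e^{ck^2})$ in magnitude with probability at least $1-e^{-ck^2}$. Here $c$ is an absolute constant.
\end{cor}
\begin{proof}
Use Theorem \ref{thm:main}(a) with $\epsilon=1-1/\kappa$, and Theorem \ref{thm:small} with $\epsilon=1/2$.
\end{proof}

\begin{rem}
A deterministic form of the effect occurs for every $k\ge2$. Let $b\equiv1$. The lexicographically first zero pixel would lie in just one zero patch, so there are no zeros when $\lambda<1$. For $\lambda>1/k$, Lemma \ref{lem:decay} shows that $x$ nevertheless decays geometrically with the distance from the frame.
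\end{rem}

\begin{rem}
Part (c) does need large images. In the periodic model with $\beta=0$, $n\le e^k$ and $\lambda\ge(1+\epsilon)/k$, equal division and \eqref{eq:conc} show that $x=0$ with high probability. As $n$ grows, rare seeds appear and the support spreads from them over almost the whole image.
\end{rem}

\section{A Single Threshold for the $l_1/l_\infty$ Penalty}
For the $l_1/l_\infty$ penalty, the argument of Lemma \ref{lem:decay} applies to an integer-valued quantity. Geometric decay then forces exact zeros.

\begin{thm}\label{thm:inf}
Let $x$ solve the $l_1/l_\infty$ version of \eqref{eq:model}. If $\lambda\ge(1+\epsilon)\sqrt{2/\pi}$, then $\Pb(x_i=0)\ge1-e^{-ck^2}$ for every background pixel $i$. If $\lambda\le(1-\epsilon)\sqrt{2/\pi}$ and $\beta=0$, then $\|x\|_1\ge(\epsilon-o(1))\|b\|_1$ in probability as $n\to\infty$.
\end{thm}
\begin{proof}
Now $b-x=\sum_su^s$ with $\|u^s\|_1\le\lambda$. If $x_s\ne0$, then $\|u^s\|_1=\lambda$, and every non-zero entry of $u^s$ has the sign of the corresponding entry of $x$. The second claim follows from $\|b-x\|_1\le\lambda n^2$ and the law of large numbers.

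For the first claim, let $\lambda_0=(1+\epsilon/2)\sqrt{2/\pi}$. By Gaussian concentration, with probability at least $1-e^{-ck^2}$ every patch in $B_k$ has $\|b_s\|_1\le k^2\lambda_0$. Let $e_j$ count the patches $s\subseteq B_j$ with $x_s\ne0$. The inner product of $b-x=\sum_su^s$ with $\operatorname{sign}(x)_{B_j}$ gives, for $j<k$,
\[
\lambda e_j\le\sum_{z\in B_j,\ x_z\ne0}|b_z|
\le k^{-2}\sum_{s\subseteq B_{j+1},\ x_s\ne0}\|b_s\|_1\le\lambda_0e_{j+1}.
\]
Hence $e_1\le9k^4(\lambda_0/\lambda)^{k-1}<1$, and so $x_i=0$.
\end{proof}

\section{Conclusion}
With the $l_1/l_\infty$ patch penalty, an exact solver zeroes the background as soon as it suppresses the noise. With the $l_1/l_2$ penalty, it does so only when $\lambda$ is larger than the suppression threshold by a factor $\kappa\sqrt k$. In between, the tiny coefficients belong to the exact solution, and no improvement of the solver can replace truncation.

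These results concern the identity design and large $k$. Our constants are crude, and Theorem \ref{thm:main}(b) needs very large images. In particular, we make no claim about the particular small entries computed in \cite{qin}, where $k=3$ and the model has further terms. We do not know a closed form for $\kappa$.

\appendix
\section{Proof of Lemma \ref{lem:balance}}\label{app:balance}
We use the Chernoff bounds
\begin{equation}\label{eq:chi}
\Pb(\chi^2_d\le vd)\le(ev)^{d/2}\quad(v>0),\qquad
\Pb(\chi_d^2\ge vd)\le e^{-d(v-1-\log v)/2}\quad(v>1).
\end{equation}
By Cram\'er's theorem \cite{dembo}, the second exponent is exact as $d\to\infty$. We also use the classical small-ball estimate for the Brownian bridge \cite{anderson}, in the form
\begin{equation}\label{eq:ball}
\log\Pb\Big(\sum_{j\ge1}\xi_j^2/j^2\le t\Big)\sim-\frac{\pi^2}{8t}\qquad(t\downarrow0).
\end{equation}
Write $\lambda=\sqrt{\theta/k}$ with $\theta$ fixed.

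\emph{Bounds on $p$.} Dividing each entry equally among its $k$ windows gives
\begin{equation}\label{eq:pup}
p(\lambda)\le(m+k)\,\Pb(\chi_k^2>\theta k)\le(m+k)e^{-k(\theta-1-\log\theta)/2}\qquad(\theta>1).
\end{equation}
Conversely, the first $100k$ entries meet fewer than $101k$ windows, and each entry lies in $k$ windows. If these entries are $0$-stable, the Cauchy--Schwarz inequality bounds the sum of their squares by $101k\theta$. For $\theta=1.01$, Cram\'er's theorem with $v=1.0201$ and $v-1-\log v\le(v-1)^2/2$ therefore give $p(\lambda)\ge e^{-k/90}$ for large $k$.

\emph{Bounds on $q$.} Only $\ell$ windows in $[1,\infty)$ meet $[1,\ell]$. Hence
\begin{equation}\label{eq:short}
\|y_{[1,\ell]}\|\le\lambda\ell\qquad\text{for every $1$-stable }y .
\end{equation}
For $\theta\le4$, take $\ell=\lfloor k/40\rfloor$ in \eqref{eq:chi}. This gives $q(\lambda)\le(e/10)^{\ell/2}\le e^{-k/70}$.

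Conversely, divide $\xi_j$ equally among the $\min(j,k)$ windows in $[1,\infty)$ that contain $j$. A window $w$ receives squared norm at most
\[
\sum_{j\le k}\xi_j^2/j^2+k^{-2}\sum_{j\in w,\ k<j\le m}\xi_j^2 .
\]
With probability tending to one, and independently of the first term, the second term is at most $2/k$ for every $w$. By \eqref{eq:ball},
\begin{equation}\label{eq:qlow}
q(\lambda)\ge\exp\Big(-\frac{\pi^2k}{8(\theta-2)}-o(k)\Big)\qquad(\theta>2).
\end{equation}

\emph{Conclusion.} At $\theta=1.01$ we have $p>q$. At $\theta=4$, \eqref{eq:pup} and \eqref{eq:qlow} give $p\le e^{-0.8k}<e^{-0.7k}\le q$. Thus $1.01\le k\lambda_k^2\le4$ and $p_k\le e^{-k/70}$.

The number $q(\lambda)$ is the Gaussian measure of $\lambda K$ for a fixed convex set $K$. Gaussian measure is log-concave \cite{prekopa}, so $\log q$ is concave. By \eqref{eq:qlow}, $q(20/\sqrt k)\ge e^{-k/300}$. The chord of $\log q$ from $\lambda_k$ to $20/\sqrt k$ therefore has slope at least $(k/100)/(20\lambda_k)$. The graph lies above this chord between its endpoints, and below its extension to the left of $\lambda_k$. This gives both remaining inequalities. \qed

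\section{Proof of Lemma \ref{lem:limit}}\label{app:limit}
Let $\overline P(t)$ and $\underline P(t)$ be the upper and lower limits of $k^{-1}\log p(t/\sqrt k)$. Define $\overline Q$ and $\underline Q$ from $q$ in the same way. We claim that
\begin{equation}\label{eq:rates}
\overline P(t')\le\underline P(t),\qquad \underline Q(t')\ge\overline Q(t)\qquad(1<t<t').
\end{equation}
This implies the lemma. Suppose that $\liminf\sqrt k\lambda_k<t<t'<\limsup\sqrt k\lambda_k$. Then $q\ge p$ at $t/\sqrt k$ along a subsequence, so $\overline Q(t)\ge\underline P(t)$. By \eqref{eq:rates}, $\underline Q(t')\ge\overline P(t')$. Along another subsequence, Lemma \ref{lem:balance} makes $q/p$ exponentially small at $t'/\sqrt k$. This is a contradiction, provided that $\overline P(t')$ is finite. It is finite because a single entry larger than $t'\sqrt k$ creates a defect.

\emph{Coarse-graining.} Fix $j\in\{0,1\}$. Let $\omega_r(f)=\sum_w\|f_w\|$, where $w$ ranges over the intervals of length $r$ in $\Z$ if $j=0$, and in $[1,\infty)$ if $j=1$. The dual norm $\omega_k^*$ is the least level of $j$-stability. We have
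\begin{equation}\label{eq:length}
\omega_r\le\omega_{r+1}\le(1+r^{-1/2})\,\omega_r .
\end{equation}
Indeed, lengthening every interval to the right adds at most $\sum|f_z|$, summed over the added points. Each such point lies in $r$ of the shorter intervals, and $\|f_w\|\ge r^{-1/2}\|f_w\|_1$.

Fix a large even $r$, let $k\to\infty$, and cut the line into blocks of length $d=\lfloor k/r\rfloor$. Write $\bar y$ for the vector of the Euclidean norms of $y$ on the blocks. A window starting in block $a$ contains blocks $a+1,\dots,a+r-1$ and is contained in blocks $a,\dots,a+r+1$. For given $\bar f$, the maximum of $y^Tf$ is $\bar y^T\bar f$. Hence
\begin{equation}\label{eq:coarse}
\omega_{r+2}^*(\bar y)/d\le\omega_k^*(y)\le\omega_{r-1}^*(\bar y)/d .
\end{equation}
For $j=1$, the upper bound assumes that $y$ vanishes on the first block, and there $\bar y$ is indexed from the second block.

Let $Y\in\R^{r^2}$ have independent entries distributed as $(\chi_d^2/d)^{1/2}$. Put $G_j=\sqrt r\,\omega_r^*(Y)$. By \eqref{eq:length}, on $r^2$ blocks of noise both bounds in \eqref{eq:coarse} have the form $(1+O(r^{-1/2}))G_j/\sqrt k$. Choose $t<t_1<t_2<t_3<t'$. For large $r$, and then large $k$, we obtain
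\begin{align*}
p(t/\sqrt k)&\ge\Pb(G_0>t_1), & p(t'/\sqrt k)&\le m\,\Pb(G_0\ge t_2),\\
q(t/\sqrt k)&\le\Pb(G_1\le t_1), & q(t'/\sqrt k)&\ge\tfrac12\big(\delta/(6\sqrt r)\big)^d\,\Pb(G_1<t_2),
\end{align*}
where $\delta=\min\{1,t_3-t_2\}/2$. The two bounds on the left follow by restriction to $r^2$ blocks. The upper right bound follows from Lemma \ref{lem:local} with $h=r^2d$ and a union bound.

For the last bound, impose three conditions.
\begin{enumerate}
\item On the first block, $|\xi_z|\le\delta z/\sqrt{dk}$. This has probability at least $d!\,(\delta/(2\sqrt{dk}))^d\ge(\delta/(6\sqrt r))^d$. By equal division, the block is then $1$-stable at level $\delta/\sqrt k$.
\item On the next $r^2$ blocks, $G_1<t_2$. The first $r^2d$ entries are then $1$-stable at level $t_3/\sqrt k$.
\item The whole run is $0$-stable at level $t_3/\sqrt k$. By \eqref{eq:pup}, this has probability at least $1/2$.
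\end{enumerate}
All three events are decreasing in the $|\xi_z|$. By Harris's inequality \cite{harris}, their intersection has probability at least the product of their probabilities. A subinterval of $[1,m]$ of length at most $h=r^2d/2$ either lies in $[1,r^2d]$ or begins beyond $k$. Lemma \ref{lem:local} therefore shows that the run is $1$-stable at level $t'/\sqrt k$.

By Cram\'er's theorem, $Y$ satisfies a large deviation principle as $d\to\infty$. The closed sets $\{G_0\ge t_2\}$ and $\{G_1\le t_1\}$ lie in the open sets $\{G_0>t_1\}$ and $\{G_1<t_2\}$, respectively. The four bounds thus give \eqref{eq:rates} up to an error $r^{-1}\log(6\sqrt r/\delta)$. Let $r\to\infty$. \qed

\section{Proof of Theorem \ref{thm:main} below the Threshold}\label{app:below}
By Lemma \ref{lem:limit} and the monotonicity of $Z$, it suffices to treat $\lambda=(1-\epsilon)\lambda_k$ with $\epsilon\le10^{-3}$. Almost surely no entry of $b$ is zero, so $Z$ is a union of patches.

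\paragraph{Contours.}
Regard pixels as unit squares. Orient every unit edge between $Z$ and $\Z^2\setminus Z$ so that $Z$ is on its left. Where four such edges meet, continue by turning left. The edges form closed \emph{contours}, which become simple and disjoint when their corners are rounded. Every pixel of $Z$ is enclosed by a counterclockwise contour.

A \emph{side} is a maximal straight part of a contour. Its \emph{lining} is the run of pixels of $Z$ along it. Its \emph{type} $j\in\{0,1,2\}$ is the number of its ends at which the contour turns left. The pixel inside a left turn is a \emph{corner pixel}. Contours have two properties.
\begin{enumerate}
\item[(C1)] On the lining of a side of type $j$, the vector $b$ is $j$-stable at level $\lambda$. For $j=1$, it is read from the left turn.
\item[(C2)] At each corner pixel $z$, we have $|b_z|\le\lambda$.
\end{enumerate}
To prove (C1), suppose that the side is vertical. A patch in $Z$ that meets the lining cannot cross the side, so it is determined by its window of rows. At a left turn, the next pixel in the column is outside $Z$, so this window cannot extend past that end. Now restrict the decomposition in Lemma \ref{lem:zero}(i) to the lining. The same reasoning shows that a corner pixel lies in only one patch of $Z$, which gives (C2). It also shows that a side of type $2$ has length at least $k$.

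Since $k\ge2$, a pixel of $Z$ has at most one horizontal and at most one vertical neighbor outside $Z$. If it has both, it is a corner pixel. Thus distinct left turns have distinct corner pixels, and linings overlap only at corner pixels.

A \emph{candidate} is a contour of any union of patches. Call it \emph{admissible} if (C1) and (C2) hold. Let $w_j(\ell)$ be the probability that $(\xi_1,\dots,\xi_\ell)$ is $j$-stable at level $\lambda$ after the entries at its $j$ constrained ends have been set to zero. Put $w_2(\ell)=0$ for $\ell<k$. The variable $|b_z|$ stochastically dominates $|\xi_z|$, and $\Pb(|\xi_z|\le\lambda)\le\lambda$. By independence, a candidate $\Gamma$ with $L$ left turns and with sides of types $j_t$ and lengths $\ell_t$ satisfies
\begin{equation}\label{eq:weight}
\Pb(\Gamma\text{ is admissible})\le w(\Gamma):=\lambda^L\prod_tw_{j_t}(\ell_t).
\end{equation}

\paragraph{The weights of the sides.}
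Put
\[
\eta=e^{-\epsilon k/4000},\qquad \Lambda=m/p_k,\qquad \zeta=7k^2m^2\eta,\qquad
(a_0,a_1,a_2)=(\Lambda,\,3,\,\zeta/\Lambda).
\]
Note that $\zeta$ is exponentially small. We claim that
\begin{equation}\label{eq:sums}
\sum_{\ell\ge1} w_j(\ell)\le a_j,\qquad \sum_{\ell\ge1}\ell\,w_j(\ell)\le\Lambda a_j\qquad(j=0,1,2).
\end{equation}
Let $\mu=(1-\epsilon/2)\lambda_k$ and $q=q(\mu)$. Lemma \ref{lem:balance} gives $q\le\eta p_k=\eta m/\Lambda$. Let $P_j(\ell)$ be the probability that $(\xi_1,\dots,\xi_\ell)$ is $j$-stable at level $\mu$. A deleted end entry has magnitude at most $\epsilon\lambda_k/4$ with probability at least $1/k$. Restoring such entries raises the level to at most $\mu$. Hence $w_j\le k^jP_j$.

Set $\rho=1-p_k$, so that $P_0(m)\le\rho$. Cutting a run into disjoint pieces of length $m$, with one piece at each constrained end, gives
\begin{equation}\label{eq:long}
P_j(\ell)\le q^j\rho^{\lfloor\ell/m\rfloor-j}\qquad(\ell\ge jm).
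\end{equation}
The sum of the right-hand side over $\ell\ge jm$ is $q^j\Lambda$. With an extra factor $\ell$, it is at most $(j+1)q^j\Lambda^2$. This settles $j=0$.

For $j=1$, the lengths $\ell\ge m$ contribute at most $km\eta\le1$ and $2km\eta\Lambda\le\Lambda$ to the two sums. For shorter lengths, $w_1(1)=1$, and \eqref{eq:chi} and \eqref{eq:short} give
\[
w_1(\ell)\le(8e\ell/k)^{(\ell-1)/2}\le e^{-(\ell-1)/2}\qquad(2\le\ell\le k/80).
\]
These terms sum to $o(1)$ by dominated convergence. Since $w_1$ is non-increasing, the remaining terms with $\ell<m$ are exponentially small. So $\sum_{\ell<m}w_1(\ell)\le2$. As $m\le\Lambda$, this settles $j=1$.

For $j=2$, we show that $P_2(\ell)\le2q$ for every $\ell\ge k$. This is clear for $\ell\ge m$. For $k\le\ell<m$, append a $0$-stable vector of length $m-\ell$ to a $2$-stable vector of length $\ell$. The two parts use different windows, all in $[1,\infty)$, so the result is $1$-stable. Thus $P_2(\ell)P_0(m-\ell)\le q$. Since $k\mu^2\ge1.005$, \eqref{eq:pup} gives $P_0(m-\ell)\ge1/2$, as required. With \eqref{eq:long}, the two sums are at most
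\[
k^2(4mq+q^2\Lambda)\le\zeta/\Lambda\qquad\text{and}\qquad k^2(4m^2q+3q^2\Lambda^2)\le\zeta .
\]
This proves \eqref{eq:sums}.

\paragraph{Part (a).}
Consider a contour with $N$ sides, of which $n_j$ have type $j$. If it has $L$ left turns and $R$ right turns, then $2L=n_1+2n_2$ and $2R=n_1+2n_0$. A counterclockwise contour has $L-R=4$. Hence $n_2=n_0+4$ and $L\ge N/2$. Since $a_0a_2=\zeta\le1$,
\[
a_0^{n_0}a_1^{n_1}a_2^{n_2}\le3^N(\zeta/\Lambda)^4 .
\]
Up to translation, a contour is determined by its initial direction, its turns, and its side lengths. The number of translates enclosing $i$ is the enclosed area, which is at most $\sum_{t\ne t'}\ell_t\ell_{t'}$. By \eqref{eq:weight} and \eqref{eq:sums},
\begin{equation}\label{eq:peierls}
\Pb(x_i=0)\le\sum_{N\ge4}4\cdot2^N\lambda^{N/2}\cdot N^2\Lambda^2\cdot3^N(\zeta/\Lambda)^4\le\zeta^4
\end{equation}
for large $k$, because $\lambda\le2/\sqrt k$.

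\paragraph{Part (c).}
Fix $k$ and let $n\to\infty$. The local arguments above hold on the torus. A contractible contour has $L-R=\pm4$. A non-contractible contour is isotopic to a closed geodesic, so it has $L=R$. In all cases $n_0\le n_2+4$ and $L\ge N/2-2$.

By \eqref{eq:long}, there is a constant $C$, independent of $n$, with $\sum_\ell\ell^4w_j(\ell)\le Ca_j$. The length of $\Gamma$ satisfies $|\Gamma|^4\le N^3\sum_t\ell_t^4$. Summing over the candidates that have turns, up to translation, gives
\begin{equation}\label{eq:moment}
\sum_\Gamma|\Gamma|^4w(\Gamma)\le\sum_N4\cdot6^N\lambda^{N/2-2}N^4C\Lambda^4=:C'<\infty .
\end{equation}
There are also at most $4n$ straight candidates, each admissible with probability at most $\rho^{\lfloor n/m\rfloor}$. So an admissible candidate of length at least $n^{2/3}$ exists with probability at most $C'n^{2-8/3}+o(1)=o(1)$.

Call a $t\times t$ box $B$ a \emph{seed} if
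\begin{itemize}
\item $|b_z|>k^2\lambda$ for all $z\in B$; and
\item $B$ is not enclosed by any admissible candidate of length less than $n^{2/3}$ whose linings avoid $B$.
\end{itemize}
These two conditions are independent. By \eqref{eq:moment}, the second fails with probability at most $C'/t^2$. Fix $t$ so that this is at most $1/2$. Then $B$ is a seed with probability bounded below independently of $n$. This event involves only pixels within distance $n^{2/3}+1$ of $B$, so the number of independent trials tends to infinity. A seed therefore exists with probability $1-o(1)$.

Suppose that a seed $B$ exists and that all contours are shorter than $n^{2/3}$. Each contour then bounds a disc, and the region outside all these discs is connected. By \eqref{eq:kkt}, $B$ is disjoint from $Z$. By the second condition, $B$ lies in the outer region, so that region is disjoint from $Z$. Every zero pixel is again enclosed by a counterclockwise contour, and \eqref{eq:peierls} gives $\Pb(x_i=0)\le\zeta^4+o(1)$.

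\paragraph{Part (d).}
On a line, a maximal interval of zeros has length at least $k$, and $b$ is $2$-stable on it. Hence $\Pb(x_i=0)\le\sum_\ell\ell\,w_2(\ell)\le\zeta$. \qed

\section{Proof of Theorem \ref{thm:main} above the Threshold}\label{app:above}
It suffices to treat $\lambda=(1+\epsilon)\lambda_k$. Place $i$ at the origin. Keep the noise on the box of radius $e^{k^3}$, and extend it independently to $\Z^2$. We construct a set $W\ni0$ inside this box to which Lemma \ref{lem:zero}(ii) applies. The construction is local, so it proves both (b) and the corresponding half of (c).

Defects and anchors now refer to the level $\mu=(1+\epsilon/2)\lambda_k$. Put
\[
q=q(\mu),\qquad \eta=e^{-\epsilon k/4000},\qquad D=m\lceil k/q\rceil,\qquad H=(2m+1)D .
\]
By Lemma \ref{lem:balance}, $p(\mu)\le p_k\le\eta q$. We start from the square $\{-r,\dots,r-1\}^2$, where $r=\nu H$ for a positive integer $\nu$, and push its four sides outward. We describe the right side. The other three are obtained by rotation about the center of the square.

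\paragraph{Good cells.}
A \emph{strip} is a set of rows $[jD,(j+1)D)$ with $j\in\Z$. For $(t,h)\in\Z^2$, define the cell
\[
\big\{z\in\Z^2:\ |z_1-(r-1)-hm|\le3m,\ \ (t-1)H\le z_2<(t+2)H\big\}.
\]
Call it \emph{good} if
\begin{itemize}
\item it contains no vertical defect; and
\item each of its columns contains, in each of its strips, an anchor based at the anchor's lower end and an anchor based at the anchor's upper end.
\end{itemize}
A cell consists of at most $63m^2$ runs of length $D$, and $D\le2mk/q$. It is therefore bad with probability at most
\[
63m^2\big(Dp(\mu)+2(1-q)^{D/m}\big)\le\delta:=126m^3k(\eta+e^{-k}),
\]
which is exponentially small. Distinct cells with the same $t\bmod3$ and $h\bmod7$ are disjoint. So any $u$ distinct cells are all bad with probability at most $\delta^{u/21}$.

\paragraph{A Lipschitz path of good cells.}
We follow the argument of \cite{lipschitz}. Consider paths of cells that start anywhere at height $h=-1$. The steps $(\pm1,-1)$ are always allowed, and the step $(0,1)$ is allowed only into a bad cell. Let $F(t)\ge0$ be one plus the supremum of the heights $h$ for which $(t,h)$ can be reached.

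A cell at height $h\ge0$ that can be reached is reached by a self-avoiding path. This path has $u\ge h+1$ upward steps and fewer than $u$ other steps. For given $t$ and $u$, there are at most $9^u$ such paths. Hence
\[
\Pb(F(t)\ge h)\le\sum_{u\ge h}(9\delta^{1/21})^u\qquad(h\ge1).
\]
Thus $F$ is finite almost surely, and $\Pb(F(t)>0)\le18\delta^{1/21}$. The cell $(t,F(t))$ is good, since otherwise it could be reached. The downward steps give $|F(t+1)-F(t)|\le1$.

Let $E_\nu$ be the event that $F(-\nu)=F(\nu)=0$ for all four sides. This event is decreasing in the $|\xi_z|$, and $\Pb(E_\nu^c)\le144\delta^{1/21}$.

\paragraph{The sides.}
On $E_\nu$, we extend row $y\in[-r,r)$ of the square up to column $r-1+g(y)$. The function $g$ is defined as follows. The rows $[tH,(t+1)H)$ form $2m+1$ strips. Across them, $g$ passes from $mF(t)$ to $mF(t+1)$. If these values are equal, $g$ is constant. Otherwise it makes one unit step in each of the strips numbered $2,4,\dots,2m$. At an increase, the new column begins at the base of an anchor based at its lower end. At a decrease, the old column stops at the base of an anchor based at its upper end. These anchors exist because the cell $(t,F(t))$ is good.

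Let $W$ be the square together with its four extensions. Its right side consists of the pixels $(r-1+g(y),y)$, and it has the following properties.
\begin{itemize}
\item Steps are at least $D$ rows apart, and $g=0$ on the first and last $D$ rows.
\item No vertical defect lies entirely within distance $2m$ of a pixel of the side.
\item We have $0\le g\le m\nu\le r$, so $W\subseteq[-2r,2r]^2$.
\end{itemize}

\paragraph{The corners.}
Let $C_\nu$ be the event that $|\xi_z|\le k^{-2}$ within distance $m$ of each of the four corners of the square. These events are independent for different $\nu$. Since $m=O(k^{5/4})$, their common probability $\pi_0$ is at least $\exp(-k^{2.6})$.

Let $M=\lceil e^k/\pi_0\rceil$. Let $X$ count the $\nu\le M$ for which $C_\nu$ occurs, and let $X'$ count those for which $C_\nu$ occurs but $E_\nu$ does not. Both events are decreasing in the $|\xi_z|$, so Harris's inequality gives $\E X'\le144\delta^{1/21}\E X$. By the inequalities of Chebyshev and Markov,
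\[
\Pb(X'\ge X)\le\Pb(X<\tfrac12\E X)+\Pb(X'\ge\tfrac12\E X)\le4e^{-k}+288\delta^{1/21}.
\]
Outside this event, $C_\nu$ and $E_\nu$ both occur for some $\nu\le M$. Fix such a $\nu$ and its set $W$.

A run of $m$ entries of magnitude at most $k^{-2}$ is an anchor, so $q\ge\pi_0$. Therefore $W$ lies within distance $2MH\le\exp(k^{2.7})$ of the origin. By \eqref{eq:conc} and a union bound, with probability at least $1-e^{-k}$ every patch within this distance satisfies
\begin{equation}\label{eq:bulk}
\|\xi_s\|\le k^{3/2}.
\end{equation}

\paragraph{The certificate.}
Let $Q$ be a box of side $m/2$ that meets $W$. Let $Q^+$ be the set of pixels within distance $k$ of $Q$. It is a box of side at most $m$, and it contains every patch that meets $Q$. We show that the patches in $W$ absorb $\xi_{W\cap Q}$ at level $\mu$. Recall that $\mu\ge k^{-1/2}$.
\begin{enumerate}
\item Suppose that $Q^+\subseteq W$. Divide each entry equally among its $k^2$ patches. By \eqref{eq:bulk}, the level is at most $k^{-1/2}$.
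\item Suppose that $Q^+$ contains a corner of the square. Assign each entry to one patch of $W$ that contains it. Because $C_\nu$ occurs, the level is at most $1/k$.
\item Otherwise $Q^+$ meets exactly one side of $W$, since a box of this size that meets two sides contains a corner. Say that it is the right side. Inside $Q^+$, the set $W$ is given by $z_1\le r-1+g(z_2)$, and $g$ has at most one step there.

For each column of $Q$, use the patches that have it as their rightmost column. Different columns then use different patches. If the part of the column in $Q^+$ lies in $W$, every window meeting $Q$ gives a patch in $W$. The entries in $Q$ belong to a run of length $m$ that is not a defect, so they are absorbed at level $\mu$.

At most one column of $Q^+$ lies only partly in $W$. That part ends at the base of an anchor and is contained in the anchor. Every window that meets $Q$ and does not pass the base gives a patch in $W$. So this column is also absorbed at level $\mu$.
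\end{enumerate}
By Lemma \ref{lem:local}, the patches in $W$ absorb $b_W=\xi_W$ at level $(1+2k/m)^2\mu$. For large $k$, this is at most $\lambda$. Lemma \ref{lem:zero}(ii) now gives $x_i=0$.

\paragraph{Part (d).}
On a line, we require three events: $[-2D,2D)$ contains no defect, $[-2D,-D)$ contains an anchor based at its left end, and $[D,2D)$ contains an anchor based at its right end. They hold with probability at least $1-8mk\eta-2e^{-k}$. Let $W$ be the interval between the two bases. A subinterval of $W$ of length at most $m/2$ either lies in one of the two anchors or is at distance at least $k$ from both ends. In either case, the windows in $W$ absorb its entries at level $\mu$. Lemmas \ref{lem:local} and \ref{lem:zero} again give $x_i=0$. \qed

\end{document}
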